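# Finite Certificates for Unsolvable Monotone Mixed Complementarity Problems over Symmetric Cones from a Single Homogeneous Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homogeneous model of Lin and Yoshise for monotone mixed complementarity problems over symmetric cones yields a solution of a solvable problem and, under a Lipschitz condition, a certificate for a strongly infeasible one. It yields neither in the remaining cases. We show that the path of the model settles these cases too. For every continuous monotone map, a slightly regularized path has the following properties: (a) It exists, is bounded and starts at a known point. (b) Its accumulation points solve the homogeneous model asymptotically. (c) They give solutions exactly when the problem is solvable. (d) They give separating hyperplanes exactly when the problem is strongly infeasible. (e) Whenever the problem has no solution, the successive asymptotic directions of the path, taken along a subsequence, form a finite certificate of this fact. If the map is definable in an o-minimal structure, for instance polynomial, no subsequence is needed, and the certificate is the limit of the Gram–Schmidt orthonormalization of arbitrary distinct points near the end of the path. For affine maps over a cone of rank $r$, at most $2r+3$ directions are needed, and some problems need $r$.

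2020 Mathematics Subject Classification: 90C33, 90C25, 90C22, 90C51.

*Keywords:* Complementarity problem, symmetric cone, homogeneous model, central path, weak infeasibility, facial reduction.

## 1. Introduction

Throughout, $(V,\circ)$ is a Euclidean Jordan algebra of rank $r$ with identity $e$, and $K$ is its cone of squares. Put $E:=V\times\Re^m$ and $\mathcal K:=K\times\Re^m$. Given $\psi=(\psi_1,\psi_2):\mathcal K\to E$, we study the mixed complementarity problem

$$
\begin{array}{lll}
\text{(MiCP)}&\text{Find}&(x,y,z)\in K\times K\times\Re^m\\
&\text{Subject to}&y=\psi_1(x,z),\quad \psi_2(x,z)=0,\quad x\circ y=0 .
\end{array}
\tag{1}
$$

Since $y$ is determined by $(x,z)$, we also call the pair $(x,z)$ a solution.

A homogeneous model for monotone problems was introduced by Andersen and Ye [1] for the orthant. It was carried over to symmetric cones by Yoshise [24], and to the MiCP by Lin and Yoshise [13]. The model has two extra variables $\tau,\kappa\ge0$. Theorems 3.1 and 3.2 of [13] establish the following:

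(a) The model has a bounded path with a known starting point.

(b) The accumulation points of this path solve the model.

(c) They have $\tau>0$, and give solutions, if the MiCP is solvable.

(d) They have $\kappa>0$, and prove infeasibility, if the MiCP is strongly infeasible and $\psi$ is Lipschitz continuous.

These theorems require injectivity and boundedness conditions in $z$, both for the problem and for its homogenization. The conditions are verified in [13] when $\psi$ is affine and monotone and its $z$-part has rank $m$.

If the MiCP is weakly infeasible, or feasible without a solution, the path ends with $\tau=\kappa=0$, and no certificate is obtained. This case also remains open in the later embeddings of O'Donoghue [18], Banjac [2], and Cummins, Santamaria and O'Donoghue [5].

For *linear* conic programs, exact certificates are available through the facial reduction of Borwein and Wolkowicz [4]; see Liu and Pataki [14]. The known ways of computing them enlarge the problem [6, 20] or solve a sequence of problems [15]. The work closest to ours is that of Permenter, Friberg and Andersen [19]. They show that a limit with $\tau=\kappa=0$ supplies one reducing direction, after which a new embedding is solved. Sremac, Woerdeman and Wolkowicz [21] use a single path to reach the relative interior of a spectrahedron that is assumed to be nonempty.

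We prove that one path already contains a complete certificate, and that this is true for nonlinear maps. Our standing hypothesis is the following.

**Assumption 1.1.** *The map $\psi$ is continuous on $\mathcal K$, and $\langle w-w',\psi(w)-\psi(w')\rangle\ge0$ for all $w,w'\in\mathcal K$.*

Under this assumption alone we obtain (a)–(d), without a rank or Lipschitz condition, together with the main new property:

(e) If the MiCP has no solution, then the successive asymptotic directions of the path form a finite certificate of this fact. For general $\psi$, these directions are taken along a subsequence.

To our knowledge, (e) is new even for weakly infeasible semidefinite programs. As in [13], the certificate is a limit object, and we give no iteration bound. It proves that no solution exists, which for a feasible problem is all that can be proved. Certificates of infeasibility itself are derived for convex conic systems and for affine $\psi$, from the path of an auxiliary problem.

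Sec. 2 collects background material. Sec. 3 states (a)–(e), with the main result in Theorem 3.6. Sec. 4 shows that for definable $\psi$ the certificate is found by orthonormalizing finitely many points of the path, and treats polynomial and affine maps. Sec. 5 gives applications to convex optimization. The proofs of the theorems are in the Appendix.

We classify problems by the number

$$
\delta:=\inf\{\|\psi(w)-(v,0)\|:\ w\in\mathcal K,\ v\in K\}.
$$

**Definition 1.2.** *The MiCP is feasible if $\psi(w)\in K\times\{0\}$ for some $w\in\mathcal K$. It is strongly infeasible if $\delta>0$. It is weakly infeasible if it is not feasible and $\delta=0$.*

By continuity, strong infeasibility has the same meaning as in [13, Definition 1.2].

## 2. Preliminaries

We equip $V$ with $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, and product spaces with the sum of the inner products. The cone $K$ is then self-dual. The smallest face of $K$ containing $x$ is denoted by $\operatorname{face}(x)$. It contains every $v\in K$ such that $Cx-v\in K$ for some $C>0$.

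**Proposition 2.1.**

(i) *For $x,y\in K$, we have $\|x\|\le\operatorname{tr}x$, and $\langle x,y\rangle=0$ if and only if $x\circ y=0$.*

(ii) *On $\operatorname{int}K$, the function $-\log\det x$ is strictly convex with gradient $-x^{-1}$, and $x\circ y=te$ is equivalent to $y=tx^{-1}$.*

(iii) *If $x\in\operatorname{int}K$ and $v\in K$, then $\langle x^{-1},v\rangle x-v\in K$.*

(iv) *A strictly decreasing chain of nonempty faces of $K$ has at most $r+1$ members.*

(v) *The elementary symmetric functions $a_1(x),\dots,a_r(x)$ of the eigenvalues are polynomials in $x$. All of them are positive if and only if $x\in\operatorname{int}K$.*

See [9] for (i), (ii) and (v), and [11] for (iv). For (iii), let $P$ be the quadratic representation. The element $P(x^{-1/2})v\in K$ has trace $\langle x^{-1},v\rangle$, so $\langle x^{-1},v\rangle e-P(x^{-1/2})v\in K$. Now apply $P(x^{1/2})$.

For a real vector $\alpha$, we write $\alpha>_{\rm lex}0$ if $\alpha\ne0$ and its first nonzero entry is positive. This defines a total order that is compatible with addition. Following [14], we write $(b_1,\dots,b_\ell)\in{\rm FR}(K)$ if

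$$
(\langle b_1,v\rangle,\dots,\langle b_\ell,v\rangle)\ge_{\rm lex}0\qquad\text{for all }v\in K .
$$

Equivalently, each $b_i$ is nonnegative on $K\cap b_1^\perp\cap\dots\cap b_{i-1}^\perp$. These intersections are then faces of $K$.

A map is called *definable* if it is definable in an o-minimal expansion of the real field [7]. Semialgebraic maps are definable, and so are maps built from polynomials, $\exp$ and $\log$ [23]. We use two standard facts [3, 7].

**Proposition 2.2.** *Let $f:(0,\epsilon)\to\Re$.*

(i) *If $f$ is definable, then near $0$ it has constant sign and is $C^1$ with a definable derivative. It has a limit in $[-\infty,\infty]$ at $0$.*

(ii) *If $f$ is semialgebraic and bounded, then near $0$ it is a convergent power series in $t^{1/D}$ for some integer $D\ge1$.*

## 3. A Homogeneous Model for the MiCP and Its Certificates

Assumption 1.1 is in force from now on. Let $W:=V\times\Re^m\times\Re\times V\times\Re$. For $p=(x,z,\tau,y,\kappa)\in W$ we write $u=(x,z)$ and $\xi=(u,\tau)$. For $u\in\mathcal K$ and $\tau>0$, put

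$$
\Psi(\xi):=\bigl(\tau\psi(u/\tau),\,-\langle u,\psi(u/\tau)\rangle\bigr),\qquad
F_{\rm H}(p):=(y,0,\kappa)-\Psi(\xi).
$$

Up to the order and signs of the equations, the model of [13] is

$$
\begin{array}{lll}
\text{(HMiCP)}&\text{Find}&p\in K\times\Re^m\times\Re_{++}\times K\times\Re_+\\
&\text{Subject to}&F_{\rm H}(p)=0,\quad x\circ y=0,\quad\tau\kappa=0 .
\end{array}
$$

An *asymptotic solution* is a limit of points of this domain along which the three left-hand sides tend to zero.

For arbitrary $p\in W$ and $w=(w_x,w_z)\in\mathcal K$, define

$$
h(p,w):=\langle u,\psi(w)\rangle+\langle y,w_x\rangle+\kappa-\tau\langle w,\psi(w)\rangle .
\tag{2}
$$

This function is linear in $p$. If $w$ is a solution of the MiCP, then

$$
h(p,w)=\langle x,\psi_1(w)\rangle+\langle y,w_x\rangle+\kappa .
\tag{3}
$$

**Lemma 3.1.** *On $\mathcal K\times\Re_{++}$, the map $\Psi$ is monotone and $\langle\xi,\Psi(\xi)\rangle=0$. If $u\in\mathcal K$ and $\tau>0$, then*

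$$
h(p,w)\le\langle F_{\rm H}(p),(w,1)\rangle\qquad\text{for all }w\in\mathcal K .
\tag{4}
$$

*Proof.* For $\xi=\tau(w,1)$ and $\xi'=\tau'(w',1)$ we have $\langle\xi,\Psi(\xi')\rangle=\tau\tau'\langle w-w',\psi(w')\rangle$. This vanishes for $\xi=\xi'$, and it gives

$$
\langle\xi,\Psi(\xi')\rangle+\langle\xi',\Psi(\xi)\rangle=-\tau\tau'\langle w-w',\psi(w)-\psi(w')\rangle\le0 .
$$

The first two assertions follow, as in [1, 13]. For (4), note that

$$
h(p,w)-\langle F_{\rm H}(p),(w,1)\rangle=\langle\xi,\Psi(w,1)\rangle+\langle(w,1),\Psi(\xi)\rangle\le0 .\qquad∎
$$

Let $p^0:=(e,0,1,e,1)$, $s^0:=F_{\rm H}(p^0)$ and $\nu:=r+1$. Our path is defined by

$$
x,y\in\operatorname{int}K,\quad\tau,\kappa>0,\quad x\circ y=te,\quad\tau\kappa=t,\quad
F_{\rm H}(p)=t\bigl(s^0+(0,z,0)\bigr).
\tag{5}
$$

It differs from the path of [13] only in the Tikhonov term $tz$, which makes the rank condition unnecessary. A similar term, in all variables, is used for quadratic cone programs in [5].

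**Theorem 3.2.** *For each $t\in(0,1]$, the system (5) has exactly one solution $p(t)$. The path $p(\cdot)$ is continuous, starts at $p(1)=p^0$, and satisfies*

$$
\operatorname{tr}x+\operatorname{tr}y+\tau+\kappa+\|z\|^2\le2\nu,\qquad
\|F_{\rm H}(p(t))\|\le Rt,
\tag{6}
$$

*where $R:=\|s^0\|+\sqrt{2\nu}$.*

**Theorem 3.3.** *Let $p^*=(x^*,z^*,\tau^*,y^*,\kappa^*)$ be any accumulation point of $p(t)$ as $t\to0$.*

(i) *$p^*$ is a nonzero asymptotic solution of the HMiCP.*

(ii) *The MiCP is solvable if and only if $\tau^*>0$. In that case $(x^*,y^*,z^*)/\tau^*$ is a solution.*

(iii) *The MiCP is strongly infeasible if and only if $\kappa^*>0$. In that case $\langle u^*,\psi(w)-(v,0)\rangle\le-\kappa^*$ for all $w\in\mathcal K$ and $v\in K$.*

These two theorems give (a)–(d). To treat the case $\tau^*=\kappa^*=0$, we replace one separating hyperplane by several, used in lexicographic order. This is a classical device for convex sets; see [16] and the references there.

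**Definition 3.4.** *Vectors $d_i=(x_i,z_i,\tau_i,y_i,\kappa_i)\in W$, $i=1,\dots,\ell$, form a certificate of length $\ell$ if*

(C1) *$(x_1,\dots,x_\ell)\in{\rm FR}(K)$ and $(y_1,\dots,y_\ell)\in{\rm FR}(K)$;*

(C2) *$\kappa_1=\dots=\kappa_{\ell-1}=0<\kappa_\ell$;*

(C3) *$(h(d_1,w),\dots,h(d_\ell,w))\le_{\rm lex}0$ for all $w\in\mathcal K$.*

A certificate excludes solutions. Indeed, at a solution $w$, formula (3) and (C1)–(C2) make the vector in (C3) lexicographically positive. The certificates of [13] are the case $\ell=1$, $\tau_1=0$. Like the separating inequality (26) of [13], condition (C3) is a statement about all $w$. Sec. 4 gives finite checks for polynomial and affine maps.

The vectors $d_i$ will be read off from the path. Decompositions of the following kind have been used for general sequences in [8, 10].

**Definition 3.5.** *Let $T\subseteq(0,1]$ with $\inf T=0$. Orthonormal vectors $d_1,\dots,d_N\in W$ are a frame of the path along $T$ if, for all small $t\in T$,*

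$$
p(t)=\sum_{i=1}^N\lambda_i(t)\,d_i\qquad\text{with }\lambda_i(t)>0,
$$

*and if, as $t\to0$ in $T$, each ratio $\lambda_{i+1}(t)/\lambda_i(t)$ tends to $0$, while $\lambda_1(t)$ and each $\lambda_i(t)/t$ have limits in $[0,\infty]$. The vector $d_i$ is essential if $\lambda_i(t)/t\to\infty$.*

Along such a set $T$, the path converges to a point $p^*$, which is a positive multiple of $d_1$. The essential vectors form an initial segment $d_1,\dots,d_L$. They describe the part of the path that is asymptotically larger than the residual in (6).

**Theorem 3.6.** *Suppose that Assumption 1.1 holds. Every sequence $t_k\downarrow0$ has a subsequence along which the path has a frame. The essential vectors $d_1,\dots,d_L$ of any frame have the following properties.*

(i) *They satisfy (C1) and (C3) with $L$ in place of $\ell$.*

(ii) *If the MiCP has no solution, then $\kappa_i\ne0$ for some $i\le L$. If $\ell$ is the first such index, then $d_1,\dots,d_\ell$ is a certificate.*

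(iii) *If the MiCP is solvable, then $\kappa_1=\dots=\kappa_L=0$ and*

$$
K\cap y_1^\perp\cap\dots\cap y_L^\perp=\operatorname{face}(x^*),\qquad
K\cap x_1^\perp\cap\dots\cap x_L^\perp=\operatorname{face}(y^*).
$$

*Every solution $(x,y,z)$ has $x\in\operatorname{face}(x^*)$ and $y\in\operatorname{face}(y^*)$.*

*In particular, the MiCP has either a solution or a certificate of length at most $2\dim V+m+2$, and never both.*

**Example 3.7.** Let $K=\Re_+$, $m=1$ and $\psi(x,z)=(-z^2,\,2xz-1)$. This monotone map expresses the optimality conditions for maximizing $z$ subject to $z^2\le0$. The MiCP is infeasible. It is only weakly so, since $\psi(1/(2\epsilon),\epsilon)=(-\epsilon^2,0)$. Hence $\tau,\kappa\to0$, and $\tau/t=1/\kappa\to\infty$.

Here $s^0=(1,1,1)$, and (5) gives

$$
y+z^2/\tau=t,\qquad\tau-2xz/\tau=t(1+z),\qquad x+z+\tau+z^2=2,
$$

the last equation being (8) in the Appendix. We obtain in turn $z\to0$, $x\to2$, $y\sim t/2$, $z^2\sim t\tau/2$ and $z\sim\tau^2/4$. Therefore $\tau\sim2t^{1/3}$, $z\sim t^{2/3}$ and $\kappa\sim t^{2/3}/2$. The first three frame vectors are

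$$
d_1=(1,0,0,0,0),\qquad d_2=(0,0,1,0,0),\qquad d_3=(0,2,0,0,1)/\sqrt5 .
$$

The vector in (C3) is $\bigl(-w_z^2,\ w_z-w_xw_z^2,\ (4w_xw_z-1)/\sqrt5\bigr)$. It is lexicographically negative for every $w$.

**Remark 3.8.** The proof of Theorem 3.6 uses only that the path is bounded, has nonzero accumulation points, and satisfies $x\circ y=te$, $\tau\kappa=t$ and $\|F_{\rm H}\|=O(t)$. The path of [13] has these properties under the hypotheses made there, since (8) holds for it without the term $\|z\|^2$. So the theorem also applies to that path as it stands.

**Remark 3.9.** For nonlinear maps, feasibility is a much harder question than the convex separation above suggests. Let $g:\Re^n\to\Re^k$ be any quadratic map. On $\Re_+^n\times\Re_+^k\times\Re_+$, put

$$
\psi(a,b,\mu):=\bigl(\theta a,\ \theta b+g(a)+2\mu b,\ -\|b\|^2\bigr),\qquad\theta:=\Lambda(1+\|a\|^2+\|b\|^2).
$$

The Jacobian of $(\theta a,\theta b)$ dominates $\theta I$, and $\|Dg(a)\|\le\theta$ for large $\Lambda$. The terms $2\mu b$ and $-\|b\|^2$ form a monotone map. So $\psi$ is monotone for large $\Lambda$. Yet the problem is feasible exactly when the arbitrary quadratic system $a\ge0$, $g(a)\ge0$ is. This is why (e) is stated for unsolvability.

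## 4. Sufficient Conditions on the Function $\psi$ for Finite Sampling and Verification

The construction of a frame in Appendix B takes one limit per vector. The next theorem replaces these nested limits by a single one. Write ${\rm GS}(p_1,\dots,p_L)$ for the Gram–Schmidt orthonormalization of $p_1,\dots,p_L$, in this order.

**Theorem 4.1.** *Suppose that Assumption 1.1 holds.*

(i) *If $\psi$ is definable, then the path has a frame along $T=(0,1]$. For arbitrary $t_1<\dots<t_L$ in $T$ with $t_L$ small, the points $p(t_j)$ are linearly independent, and*

$$
{\rm GS}\bigl(p(t_1),\dots,p(t_L)\bigr)\to(d_1,\dots,d_L)\qquad\text{as }t_L\to0,
\tag{7}
$$

*uniformly in $t_1,\dots,t_{L-1}$.*

(ii) *For general $\psi$, every sequence tending to $0$ in $(0,1]$ has a subsequence $T$ along which the conclusions of (i) hold.*

(iii) *If $\psi$ is semialgebraic, then the error in (7) is $O(t_L^\alpha)$ for some $\alpha>0$. Moreover, if $0<\theta_1<\dots<\theta_L\le1$ are fixed and $\tilde p_j(t)=p(\theta_jt)+O(t)$, then ${\rm GS}(\tilde p_1(t),\dots,\tilde p_L(t))\to(d_1,\dots,d_L)$ as $t\to0$.*

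The number $L$ need not be known in advance. One may orthonormalize $\dim W$ points, skipping dependent ones, because the first $L$ outputs depend only on the first $L$ inputs. For a definable problem, these outputs therefore converge to a solution (after scaling the first) or contain a certificate in the limit. No condition on the spacing of the points is needed.

For polynomial maps, a finite part of the expansion of the path proves unsolvability by arithmetic alone.

**Proposition 4.2.** *Let $\psi$ be polynomial and monotone on $\mathcal K$. The MiCP has no solution if and only if there is a polynomial curve $\hat p:\Re\to W$ such that, as $s\downarrow0$,*

$$
\hat x(s),\hat y(s)\in\operatorname{int}K,\qquad\hat\tau(s),\hat\kappa(s)>0,\qquad F_{\rm H}(\hat p(s))=o(\hat\kappa(s)).
$$

*Such a curve is obtained by truncating the Taylor series of $p(s^D)$ for a suitable integer $D$.*

*Proof.* If $w$ is a solution, then (3) and (4) give $\hat\kappa\le\|F_{\rm H}(\hat p)\|\,\|(w,1)\|$. So no such curve exists.

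Suppose that there is no solution. The path is bounded and semialgebraic, so $p(s^D)$ is analytic at $s=0$ for some $D$. By Theorem 3.3, $\tau(t)\to0$. Hence $F_{\rm H}(p(t))=O(t)=o(\kappa(t))$.

The map $F_{\rm H}$ is a polynomial in $p$ divided by a power of $\tau$. A truncation of sufficiently high order therefore changes $F_{\rm H}$ by $O(s^D)$. It also preserves the leading terms of $\tau$, $\kappa$, $a_j(x)$ and $a_j(y)$. Proposition 2.1(v) completes the proof. ∎

Each condition on $\hat p$ is checked by inspecting the lowest-order terms of finitely many univariate polynomials.

For affine maps, the length can be bounded in terms of the rank alone.

**Proposition 4.3.** *Let $\psi(w)=Mw+q$ be monotone, and suppose that the MiCP has no solution. Then the certificate in Theorem 3.6(ii) has a subsequence of length at most $2r+3$ that is again a certificate.*

*Proof.* Since $\mathcal K-\mathcal K=E$, the operator $S:=M+M^*$ is positive semidefinite. Thus (4) holds for all $w\in E$, and by Lemma B.1 so does (C3).

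By (6), $(y,0)-Mu-\tau q=O(t)$ on the path. Lemma B.1 gives $(y_i,0)=Mu_i+\tau_iq$ for $i\le\ell$. Consequently

$$
h_i(w):=h(d_i,w)=-\tfrac12\tau_i\langle w,Sw\rangle+\langle Su_i,w\rangle+\langle q,u_i\rangle+\kappa_i .
$$

Each $h_i$ is constant on the cosets of $\ker S$.

If some $h_i$ is not identically zero, let $j$ be the first such index. Then $h_j\le0$ on $E$. If $h_j$ vanishes at a point $\bar w$, then $\tau_j>0$ and $h_j(w)=-\frac12\tau_j\langle w-\bar w,S(w-\bar w)\rangle$. Its zero set is then $\bar w+\ker S$. In that case let $j'$ be the first index with $h_{j'}(\bar w)\ne0$, if there is one. For every $w$, the first nonzero entry of $(h_i(w))_{i\le\ell}$, if any, has index $j$ or $j'$.

For $v\in K$, the first nonzero entry of $(\langle x_i,v\rangle)_{i\le\ell}$ occurs at an index where the face $K\cap x_1^\perp\cap\dots\cap x_i^\perp$ becomes strictly smaller. There are at most $r$ such indices by Proposition 2.1(iv). The same holds for the $y_i$.

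Keep these at most $2r$ indices, together with $\ell$ and whichever of $j,j'$ exist. All first nonzero entries are retained, so (C1)–(C3) persist. ∎

The proof also shows that (C3) is then checked by linear algebra: one maximizes a single concave quadratic function and evaluates one more function at a maximizer.

## 5. Convex Optimization Problems over $K$

Consider

$$
\begin{array}{lll}
\text{(CO)}&\text{Minimize}&f(z)\\
&\text{Subject to}&g(z)\in-K,
\end{array}
$$

where $f$ and $g$ are continuously differentiable on $\Re^m$, $f$ is convex, and $\langle x,g(\cdot)\rangle$ is convex for each $x\in K$. Its optimality conditions are the MiCP with

$$
\psi(x,z)=\bigl(-g(z),\ \nabla f(z)+Dg(z)^*x\bigr).
$$

This map satisfies Assumption 1.1 by [13, Proposition 5.1]. In [13], the hypotheses of the model were verified for quadratic $f$ and affine $g$ of rank $m$. Theorem 3.6 applies to every CO, and gives a Karush–Kuhn–Tucker point or a certificate that none exists.

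Taking $f=0$ gives certificates of infeasibility. The MiCP is then solvable exactly when the CO is feasible, since one may take $x=0$.

**Corollary 5.1.** *Let $f=0$, suppose that no $z$ satisfies $g(z)\in-K$, and let $d_1,\dots,d_L$ and $\ell$ be as in Theorem 3.6(ii).*

(i) *$(x_1,\dots,x_\ell)\in{\rm FR}(K)$, and $(\langle x_1,g(z)\rangle,\dots,\langle x_\ell,g(z)\rangle)>_{\rm lex}0$ for every $z\in\Re^m$. These conditions prove infeasibility.*

(ii) *Suppose also that $g(z)=Az-b$ and that the distance from $\{b-Az\}$ to $K$ is zero. Then for some $j\le L$,*

$$
\tau_1=\dots=\tau_{j-1}=0<\tau_j,\qquad y_i=\tau_ib-Az_i\ \ (i\le j),\qquad(y_1,\dots,y_j)\in{\rm FR}(K).
$$

*These conditions prove that no $x\in K$ has $A^*x=0$ and $\langle b,x\rangle<0$, that is, that the system is not strongly infeasible.*

*Proof.* (i) We have $h(d_i,(0,z))=\kappa_i-\langle x_i,g(z)\rangle$. The inequality follows from (C2) and (C3). It is incompatible with $-g(z)\in K$ by (C1).

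(ii) Here $\delta=0$, so $\kappa(t)\to0$ and $\tau(t)/t\to\infty$. Also $y-\tau b+Az=O(t)$ on the path. Lemma B.1 and Theorem 3.6(i) give the displayed conditions. An $x$ as described would make $(\langle y_i,x\rangle)_{i\le j}=(0,\dots,0,\tau_j\langle b,x\rangle)$ lexicographically negative. ∎

For a weakly infeasible linear system, one path thus yields both of the sequences that characterize weak infeasibility in [14, Theorem 4].

Equations can be written as pairs of inequalities, since no regularity is required. The corollary therefore also applies to the dual constraints of a linear conic program, and to the feasibility conditions of any affine MiCP.

The following variant of a familiar example of large singularity degree [22] shows that the bound in Proposition 4.3 has the right order.

**Example 5.2.** Let $K$ be the cone of positive semidefinite matrices of order $r\ge2$. Let $f=0$, and let $-g(z)=b-Az$ parametrize

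$$
\mathcal A:=\{Y:\ Y_{11}=0,\ \ Y_{kk}=Y_{k-1,k+1}\ (2\le k\le r-1),\ \ Y_{r-1,r}=1\}.
$$

A matrix in $\mathcal A\cap K$ would have rows $1,\dots,r-1$ equal to zero, so $\mathcal A\cap K=\emptyset$. We claim that every certificate has length $\ell\ge r$.

By (C3) at the points $w=(0,z)$, we have $(\langle x_i,Y\rangle+\kappa_i)_{i\le\ell}\le_{\rm lex}0$ on $\mathcal A$. By (C2), some $\langle x_j,\cdot\rangle$ does not vanish identically on $\mathcal A$. Take the first such $j$. This function is bounded above on $\mathcal A$, so it is a nonzero constant there.

Hence each $x_i$ with $i\le j$ is a combination of the $r$ constraint matrices, with coefficients $\alpha_1,\dots,\alpha_r$ depending on $i$. Moreover $\alpha_r\ne0$ for $i=j$.

Let $i\le\min\{j,r-1\}$, and suppose that $K\cap x_1^\perp\cap\dots\cap x_{i-1}^\perp$ contains all matrices of $K$ whose first $i-1$ rows vanish. This is true for $i=1$. By (C1), the block of $x_i$ with indices $i,\dots,r$ is positive semidefinite. Its last diagonal entry is zero, which forces $\alpha_r=0$ and then $\alpha_{r-1}=\dots=\alpha_{i+1}=0$. Only the $(i,i)$ entry of the block can be nonzero, so the supposition passes to $i+1$.

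Since $\alpha_r=0$ at each of these steps, we conclude that $\ell\ge j\ge r$.

Table 1 summarizes the results. Its last two rows contain all the cases in Table 1 of [13] in which $\tau=\kappa=0$ can occur.

*Table 1.* Output of the path under Assumption 1.1

| Status of the MiCP | Accumulation point | What the frame gives |
|---|---|---|
| Solvable | $\tau^*>0,\ \kappa^*=0$ | A solution, and the smallest faces containing all solutions |
| Strongly infeasible | $\tau^*=0,\ \kappa^*>0$ | A certificate with $\ell=1$ |
| Weakly infeasible | $\tau^*=\kappa^*=0$ | A certificate with $\ell\ge2$ |
| Feasible, without a solution | $\tau^*=\kappa^*=0$ | A certificate with $\ell\ge2$ |

## Appendix

### A. Proofs of Theorems 3.2 and 3.3

**Proof of Theorem 3.2.** The argument is a continuation in the manner of [17, 24].

We first bound the solutions of (5). Lemma 3.1 gives $\langle\xi,F_{\rm H}(p)\rangle=\langle x,y\rangle+\tau\kappa=\nu t$. Hence

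$$
\langle\xi,s^0\rangle+\|z\|^2=\nu .
\tag{8}
$$

Let $\xi^0:=(e,0,1)$. Then $\Psi(\xi^0)=\xi^0-s^0$ and $\langle\xi^0,s^0\rangle=\nu$. Inequality (4) with $w=(e,0)$ reads

$$
\langle\xi,\xi^0-s^0\rangle+\operatorname{tr}y+\kappa\le\nu t .
$$

Adding (8) gives the first inequality in (6). The second follows from (5) and $\|z\|\le\sqrt{2\nu}$.

On $\Omega:=\operatorname{int}K\times\Re^m\times\Re_{++}$, the function

$$
\Phi(\xi):=-\log\det x+\tfrac12\|z\|^2-\log\tau
$$

is strictly convex. After substituting $y=tx^{-1}$ and $\kappa=t/\tau$, the system (5) becomes $G(t,\xi)=(t,-s^0)$, where

$$
G(t,\xi):=\bigl(t,\ \Psi(\xi)/t+\nabla\Phi(\xi)\bigr),\qquad(t,\xi)\in\Re_{++}\times\Omega .
$$

The map $G$ is continuous. It is injective, because its second component is strictly monotone in $\xi$. By invariance of domain, $G$ is a homeomorphism onto an open set.

Thus solutions of (5) are unique and depend continuously on $t$. The set $I$ of those $t\in(0,1]$ for which a solution exists is relatively open, and it contains $1$.

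Let $t_k\in I$ tend to $t>0$. By (6), the quantities $\xi(t_k)$, $x(t_k)^{-1}=y(t_k)/t_k$ and $1/\tau(t_k)=\kappa(t_k)/t_k$ are bounded. So $\xi(t_k)$ stays in a compact subset of $\Omega$, and a subsequence converges to a solution for $t$. Therefore $I$ is also closed in $(0,1]$, and $I=(0,1]$. ∎

**Proof of Theorem 3.3.** (i) This follows from (5), (6) and (8).

(ii) If $w$ is a solution, then (3), (4) and (6) give

$$
t/\tau(t)=\kappa(t)\le h(p(t),w)\le Rt\,\|(w,1)\| .
$$

So $\tau(t)$ is bounded away from zero. Conversely, let $\tau^*>0$. By continuity, $F_{\rm H}(p^*)=0$ and $x^*\circ y^*=0$. Dividing by $\tau^*$ gives a solution.

(iii) Dividing the first two blocks of $F_{\rm H}(p(t))$ by $\tau(t)$, we get

$$
\delta\le\bigl\|\psi(u/\tau)-(y/\tau,0)\bigr\|\le Rt/\tau(t)=R\,\kappa(t).
$$

Hence $\delta>0$ implies $\kappa^*>0$.

Conversely, let $\kappa^*>0$, so that $\tau^*=0$. Passing to the limit in (4) gives $\langle u^*,\psi(w)\rangle+\langle y^*,w_x\rangle+\kappa^*\le0$ for all $w\in\mathcal K$. Since $x^*,y^*\in K$, the stated inequality follows. It implies $\delta\|u^*\|\ge\kappa^*>0$. ∎

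### B. Proof of Theorem 3.6

*Existence of frames.* Put $\rho_1(t):=p(t)$. Suppose that $\rho_i$ has been defined and is orthogonal to $d_1,\dots,d_{i-1}$. If $\rho_i$ vanishes along a subsequence, pass to that subsequence and stop with $N=i-1$. Otherwise pass to a subsequence along which $\rho_i\ne0$ and $\rho_i/\|\rho_i\|$ converges to a unit vector $d_i$. Set

$$
\lambda_i:=\langle\rho_i,d_i\rangle,\qquad\rho_{i+1}:=\rho_i-\lambda_id_i .
$$

Then $\lambda_i\sim\|\rho_i\|$ and $\rho_{i+1}=o(\lambda_i)$. The $d_i$ are orthonormal, so the process stops with $N\le\dim W$. Along a last subsequence, $\lambda_1$ and all $\lambda_i/t$ have limits in $[0,\infty]$.

Now fix any frame. All limits below are taken along its set $T$.

**Lemma B.1.** *Let $\varphi$ be a linear functional on $W$.*

(i) *$\varphi(p(t))=O(t)$ if and only if $\varphi(d_1)=\dots=\varphi(d_L)=0$.*

(ii) *If $\varphi(p(t))\ge-Ct$ for some constant $C$, then $(\varphi(d_1),\dots,\varphi(d_L))\ge_{\rm lex}0$.*

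*Proof.* We have $\lambda_i=O(t)$ for $i>L$. So $\varphi(p(t))=O(t)$ if $\varphi$ vanishes on $d_1,\dots,d_L$. Otherwise let $j\le L$ be the first index with $\varphi(d_j)\ne0$. Then

$$
\frac{\varphi(p(t))}{t}=\frac{\lambda_j(t)}{t}\bigl(\varphi(d_j)+o(1)\bigr),
$$

which tends to $\pm\infty$ according to the sign of $\varphi(d_j)$. Both assertions follow. ∎

*Proof of (i).* For $v\in K$, the functionals $\langle x,v\rangle$ and $\langle y,v\rangle$ are nonnegative on the path. For $w\in\mathcal K$, the functional $-h(\cdot,w)$ is at least $-Rt\|(w,1)\|$ on the path, by (4) and (6). Apply Lemma B.1(ii) to each of them.

*Proof of (ii).* By Theorem 3.3(ii), $\tau(t)\to0$. Therefore

$$
\kappa(t)/t=1/\tau(t)\to\infty .
$$

By Lemma B.1(i), some $\kappa_i$ with $i\le L$ is nonzero. By Lemma B.1(ii), the first one is positive. This is (C2). Conditions (C1) and (C3) follow from (i), because weak lexicographic inequalities pass to initial segments.

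*Proof of (iii).* Now $\tau^*>0$, so $\kappa(t)=O(t)$ and $\kappa_1=\dots=\kappa_L=0$. Let $w$ be any solution. By (3) and (i), the two vectors

$$
(\langle x_i,\psi_1(w)\rangle)_{i\le L}\qquad\text{and}\qquad(\langle y_i,w_x\rangle)_{i\le L}
$$

are lexicographically nonnegative and have a lexicographically nonpositive sum. So both vanish.

In particular, the face $\mathcal F:=K\cap x_1^\perp\cap\dots\cap x_L^\perp$ contains the $y$-part of every solution. It contains $y^*$, so $\operatorname{face}(y^*)\subseteq\mathcal F$.

Conversely, let $v\in\mathcal F$. By Lemma B.1(i),

$$
\langle y(t)^{-1},v\rangle=\langle x(t),v\rangle/t\le C
$$

for some $C>0$. Proposition 2.1(iii) gives $Cy(t)-v\in K$. In the limit, $Cy^*-v\in K$, so $v\in\operatorname{face}(y^*)$. The same argument applies with $x$ and $y$ exchanged.

The final assertion of the theorem follows from (ii), the bound $N\le\dim W=2\dim V+m+2$, and the observation after Definition 3.4. ∎

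### C. Proof of Theorem 4.1

Complete the frame to an orthonormal basis $d_1,\dots,d_n$ of $W$. Given $p_1,\dots,p_L\in W$, let $\Delta_k$ be the leading $k\times k$ minor of the matrix $(\langle d_i,p_j\rangle)$. For $i\le k<l$, let $\Delta_k^{i,l}$ be this minor with row $i$ replaced by row $l$.

**Lemma C.1.** *Suppose that, in some limit, $\Delta_k>0$ eventually and $\Delta_k^{i,l}/\Delta_k\to0$, for all $k\le L$ and $i\le k<l$. Then ${\rm GS}(p_1,\dots,p_L)\to(d_1,\dots,d_L)$.*

*Proof.* Let $q_1,\dots,q_L$ be the Gram–Schmidt vectors. By Cramer's rule, $\operatorname{span}(p_1,\dots,p_k)$ has the basis

$$
d_i+\sum_{l>k}\frac{\Delta_k^{i,l}}{\Delta_k}\,d_l,\qquad i=1,\dots,k .
$$

So the orthogonal projector onto this span converges to the projector onto $\operatorname{span}(d_1,\dots,d_k)$. Subtracting consecutive projectors gives $q_k=\epsilon_kd_k+o(1)$ with $\epsilon_k=\pm1$.

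The Gram–Schmidt transformation is triangular with a positive diagonal. Hence $\det(\langle d_i,q_j\rangle)_{i,j\le k}$ has the sign of $\Delta_k$. This determinant equals $\epsilon_1\cdots\epsilon_k+o(1)$, so eventually every $\epsilon_k$ is $1$. ∎

The next lemma uses the classical division and differentiation argument for Chebyshev systems [12].

**Lemma C.2.** *Let $f_1,\dots,f_k$ be definable and positive near $0$, with $f_{i+1}/f_i\to0$ as $t\downarrow0$. Then there is $\epsilon>0$ such that $\det(f_i(t_j))>0$ whenever $0<t_1<\dots<t_k<\epsilon$.*

*Proof.* The case $k=1$ is clear. For $k\ge2$, put $g_i:=f_i/f_1$. For $i\ge2$, the function $g_i$ is positive and tends to $0$. By Proposition 2.2(i), it is $C^1$ with $g_i'>0$ near $0$. The ratio $g_{i+1}'/g_i'$ has a limit, which is $0$ by l'Hôpital's rule. So the induction hypothesis applies to $g_2',\dots,g_k'$.

Since $g_1=1$, subtracting adjacent columns gives

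$$
\det(g_i(t_j))=\int_{t_1}^{t_2}\!\!\cdots\!\int_{t_{k-1}}^{t_k}\det\bigl(g_{i+1}'(s_j)\bigr)_{i,j\le k-1}\,ds_{k-1}\cdots ds_1>0 .
$$

Multiplying by $\prod_jf_1(t_j)$ proves the claim. ∎

*Proof of (i).* The path is definable, since it is the unique solution of (5). By Proposition 2.2(i), all limits in the construction of Appendix B exist, and each $\rho_i$ is either identically zero or nowhere zero near $0$. So no subsequence is needed, and the $\lambda_i$ are definable.

Take $p_j=p(t_j)$. Rows with index $l>N$ vanish. Lemma C.2 gives $\Delta_k>0$ for small $t_L$.

Fix $i\le k<l\le N$ and $\mu>0$. Since $\lambda_i\pm\mu\lambda_l\sim\lambda_i$, Lemma C.2 also applies when $\lambda_i$ is replaced by either of these two functions. It gives

$$
\Delta_k\pm\mu\Delta_k^{i,l}>0\qquad\text{for all sufficiently small }t_L .
\tag{9}
$$

Thus $|\Delta_k^{i,l}|/\Delta_k<1/\mu$, uniformly in the smaller parameters. As $\mu$ is arbitrary, Lemma C.1 yields (7).

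*Proof of (ii).* Pass to a subsequence along which there is a frame. Thin it further to $T=\{s_1>s_2>\cdots\}$ so that

$$
\frac{\lambda_{i+1}}{\lambda_i}(s_{k+1})\le\frac1{k+1}\,\frac{\lambda_{i+1}}{\lambda_i}(s_k)\qquad\text{for all }k\text{ and all }i<N .
$$

For $i<l$ and $t<t'$ in $T$, we then have

$$
\lambda_l(t)\lambda_i(t')=o\bigl(\lambda_i(t)\lambda_l(t')\bigr)\qquad\text{as }t'\to0,
$$

uniformly in $t$. Any permutation can be turned into the identity by removing inversions one swap at a time. Hence every other term in the expansion of $\Delta_k$ is negligible compared with the diagonal term $\prod_j\lambda_j(t_j)$.

This remains true if each $\lambda_i$ is replaced by an asymptotically equal function. So $\Delta_k>0$ and (9) hold along $T$, and we conclude as in (i).

*Proof of (iii).* The supremum of the error in (7) over $t_1<\dots<t_L\le\epsilon$ is a semialgebraic function of $\epsilon$ that tends to $0$. By Proposition 2.2(ii), it is $O(\epsilon^\alpha)$ for some $\alpha>0$.

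The same proposition gives $\lambda_i(t)\sim c_it^{\alpha_i}$ for $i\le L$, with $c_i>0$ and $\alpha_1<\dots<\alpha_L<1$. Take $p_j=\tilde p_j(t)$. Then

$$
\langle d_i,p_j\rangle=t^{\alpha_i}\bigl(c_i\theta_j^{\alpha_i}+o(1)\bigr)\quad(i\le L),\qquad
\langle d_l,p_j\rangle=O(t)\quad(l>L).
$$

Lemma C.2 applied to the functions $t^{\alpha_i}$ shows, by homogeneity, that $\det(\theta_j^{\alpha_i})_{i,j\le k}>0$. Hence $\Delta_k\sim c\,t^{\alpha_1+\dots+\alpha_k}$ with $c>0$.

Every row with index $l>k$ is $o(t^{\alpha_k})$, so $\Delta_k^{i,l}=o(\Delta_k)$. Lemma C.1 completes the proof. ∎
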